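\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\mseq{m_{\mathrm{seq}}}
\def\mns{m_{\mathrm{ns}}}
\def\mcw{m_{\mathrm{cw}}}

\begin{document}

\title{On the Largest Gain of Sequential Testing for Sparse Recovery with Unknown Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ components, $s$ follow a distribution $f_1$ and the rest follow $f_0$. For a fixed pair $(f_0,f_1)$, Malloy and Nowak showed that sequential measurement lowers the cost of finding the $s$ components from order $\log n$ to order $\log s$ measurements per dimension. We determine how large the gain can be when the pair is only known to lie in a given family, which is arbitrary and may depend on $n$ and $s$. For large $n$, known $s\le n/\log n$ and error probability $1/10$, the largest possible ratio of the optimal non-sequential budget to the optimal sequential budget is $\Theta(\min\{s\log n,\,n/s\})$. Over $s$, this peaks at $\Theta(\sqrt{n\log n})$. When $f_0$ is known, the largest possible loss from testing each component separately is a factor $\Theta(s\log 2s)$. One family with bounded likelihood ratios attains both orders. The upper bounds follow from a description of all three budgets, valid for every family up to one logarithmic factor, by the sample complexity of classification with training data.
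\end{abstract}

\section{Introduction}
A sequential procedure for support recovery uses its earlier measurements to decide where to measure next. This paper asks how much that freedom can be worth.

Let $\S\subset\{1,\dots,n\}$ be an unknown set of size $s$. The $j$th measurement of component $i$ is
\begin{equation}\label{eq:model}
y_{i,j}\sim\begin{cases}f_0,& i\notin\S,\\ f_1,& i\in\S,\end{cases}
\end{equation}
and all measurements are independent. We call the components in $\S$ \emph{signals} and the others \emph{nulls}. The aim is to recover $\S$ exactly.

Malloy and Nowak \cite{MN11,MN14} studied this problem for fixed $f_0,f_1$ and for coordinate-wise procedures, which judge each component on its own measurements. They found that about $\log s/D(f_0\|f_1)$ sequential measurements per dimension are necessary and sufficient, while non-sequential testing needs at least about $\log n/D(f_1\|f_0)$. For Gaussian shifts, Castro \cite{Castro} obtained the $\log s$ lower bound without the coordinate-wise restriction. In these results the gain is at most logarithmic in $n$.

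A main attraction of the sequential thresholding procedure of \cite{MN11} is that it works with incomplete knowledge of the distributions. Incomplete knowledge, however, gives sequential measurement a second use. A procedure can find one signal, learn $f_1$ by measuring it heavily, and then recognize the other signals cheaply. Neither non-sequential nor coordinate-wise procedures can do this.

We therefore assume only that $(f_0,f_1)$ belongs to a given family $\F$. Let $\mseq$, $\mns$ and $\mcw$ be the optimal numbers of measurements per dimension for sequential, non-sequential and coordinate-wise sequential procedures, at error probability $1/10$. Throughout, $n$ is large and $s\le n/\log n$ is known. We prove three results.

\emph{1)} The largest gain of sequential measurement is
\begin{equation}\label{eq:gain1}
\sup_{\F}\frac{\mns}{\mseq}\asymp\min\Big\{s\log n,\ \frac ns\Big\}.
\end{equation}

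\emph{2)} When $f_0$ is known, the largest cost of the coordinate-wise restriction is
\begin{equation}\label{eq:gain2}
\sup_{\F:\ f_0\text{ known}}\frac{\mcw}{\mseq}\asymp s\log 2s .
\end{equation}

\emph{3)} For every $\F$, one function determines all three budgets up to a logarithmic factor. Let $\ell(a,b)$ be the number of draws needed to classify one component, given $a$ labeled draws from $f_0$ and $b$ from $f_1$. Put
\begin{align}
A&=\inf_{a}\Big\{\frac an+\frac{\ell(a,0)}{s}\Big\},\label{eq:A}\\
B_k(L)&=\inf_{a,b}\Big\{\frac an+\frac bk+L\,\ell(a,b)\Big\}.\label{eq:B}
\end{align}
Here $A$ is the cost of finding a first signal, and $B_k$ is the cost of training and then classifying. Table~\ref{tab} gives the bounds.

\begin{table}[ht]
\caption{Measurements per dimension for an arbitrary family, up to absolute constants ($s\le n/\log n$)}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
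\begin{tabular}{l|c|c}
\hline\hline
 & necessary & sufficient\\ \hline
\emph{Non-sequential} & $B_s(1)$ & $B_s(\log n)$\\ \hline
\emph{Coordinate-wise} & $\ell(0,0)$ & $\ell(0,0)\log 2s$\\ \hline
\emph{Sequential} & $A+B_n(1)$ & $A+B_n(\log 2s)$\\ \hline
\end{tabular}
\end{table}

Thus the logarithmic gain of \cite{MN11} can be raised to order $\sqrt{n\log n}$, and no family in model (\ref{eq:model}) raises it further. The gain is largest at the intermediate sparsity $s\asymp\sqrt{n/\log n}$. With fewer signals, finding the first is nearly as hard as finding all of them. With more signals, a fixed design already collects many draws from $f_1$. The extremal family grows with $n$, so there is no conflict with the fixed-pair results above. We count only measurements, not computation.

The closest earlier work treats particular families. Thuot, Carpentier, Giraud and Verzelen \cite{Thuot} cluster sub-Gaussian arms by finding representatives, estimating their means and classifying the rest. Their lower bound, for nearly balanced Gaussian clusters, uses a reduction to supervised classification. Kumar, Pote and Scarlett \cite{KPS25,KPS26} study two clusters of discrete distributions separated in total variation, under adaptive and non-adaptive sampling, and use likelihood-free testing to do so. The function $\ell$ is the sample complexity of that testing problem \cite{Gutman,GP}. Outlier and anomaly identification with unknown distributions has also been studied for a fixed number of streams and vanishing error \cite{LNV,TFM}.

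We take the outline of our sequential procedure, and the idea of comparing with supervised classification, from \cite{Thuot,KPS25}. To our knowledge, the lower bound for arbitrary families, the non-sequential procedure for arbitrary families, and the exact orders (\ref{eq:gain1}) and (\ref{eq:gain2}) are new.

\section{Problem Formulation}
We assume that $n$ exceeds an absolute constant and that $1\le s\le n/\log n$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

A \emph{family} $\F$ is any nonempty set of pairs $(f_0,f_1)$ of probability measures on a space $\mathcal Y$. Procedures know $n$, $s$ and $\F$. We say that $f_0$ is \emph{known} if it is the same in every pair.

\subsection{Measurement Procedures}
All procedures may be randomized. Let $N_i$ be the number of measurements of component $i$.

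\begin{definition}
\emph{Sequential procedure.} At each step, using all earlier measurements of all components, the procedure either selects a component to measure or stops and outputs $\hat\S$.
\end{definition}

\begin{definition}
\emph{Non-sequential procedure.} The counts $N_1,\dots,N_n$ are chosen before any measurement. They may be random and unequal, and $\hat\S$ may use all the data jointly.
\end{definition}

\begin{definition}
\emph{Coordinate-wise procedure.} One sequential test is run independently on every component, seeing only that component's measurements. The accepted components form $\hat\S$.
\end{definition}

\subsection{Measurement Budget}
A procedure is \emph{reliable with budget $m$} if, for every pair in $\F$ and every $\S$ of size $s$,
\[
\P(\hat\S\neq\S)\le\frac1{10},\qquad \E\sum_i N_i\le nm .
\]
The infimum of such $m$ over each of the three classes defines $\mseq$, $\mns$ and $\mcw$. The suprema in (\ref{eq:gain1}) and (\ref{eq:gain2}) are over families with $\mseq<\infty$.

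\subsection{Classification with Training Data}
\begin{definition}\label{def:curve}
\emph{Training curve.} Consider a randomized rule that receives $a$ draws from $f_0$, $b$ draws from $f_1$, and $\ell$ test draws from $f_\theta$, all independent. Let $\ell(a,b)$ be the least $\ell$ for which some such rule outputs $\theta$ with probability at least $3/4$, for both $\theta\in\{0,1\}$ and every pair in $\F$.
\end{definition}

We set $\ell(a,b)=\infty$ if there is no such rule, and we round non-integer arguments down. Always $\ell(a,b)\ge1$. If $f_0$ is known, the rule can generate its own null draws, so $\ell(a,b)=\ell(0,b)$.

\section{Trained Thresholding}
A \emph{test} of size $t$ is a randomized map $h:\mathcal Y^t\to\{0,1\}$. Let $p_\theta(h)$ be the probability that it outputs $1$ on $t$ draws from $f_\theta$. We call $h$ \emph{good} if $p_0(h)\le1/4$ and $p_1(h)\ge3/4$ for the true pair.

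For positive integers $u,v$, the walk $W(h,u,v)$ applies $h$ to successive fresh blocks of measurements of one component. It starts at $0$, moves up by one when $h=1$, and moves down by one otherwise. It rejects the component at $-u$ and accepts it at $v$. Such walks are classical \cite{Wald,FRPU}, as is their use in searching for a rare distribution \cite{MTN}. Set
\begin{gather*}
u_*=\lceil\log_3(100s)\rceil,\qquad v_*=\lceil\log_3(100n)\rceil,\\
v_0=\lceil\log_3(200n/s)\rceil.
\end{gather*}
The procedure below uses fresh measurements at every step. Training is defined in Lemma~\ref{lem:train}.

\begin{algorithm}[h]
\caption{Trained thresholding, with inputs $a_0,a,b$}
\begin{algorithmic}[1]
\STATE Draw a uniform component $i_0$. Treating it as a null, train a test $h_0$ with parameters $(a_0,0)$.
\STATE Run $W(h_0,1,v_0)$ on independent uniform components until one is accepted. Call it $i_1$.
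\STATE Treating $i_0$ as a null and $i_1$ as a signal, train a test $h$ with parameters $(a,b)$.
\STATE Run $W(h,u_*,v_*)$ on every component, and output those accepted.
\end{algorithmic}
\end{algorithm}

\subsection{Example of Trained Thresholding}
Let $f_0=\mathcal N(0,I_d)$ and $f_1=\mathcal N(\mu,I_d)$, where $\mu$ is an unknown unit vector. The test $h_0$ thresholds the norm of a sample mean, which takes order $\sqrt d$ measurements. It is applied to only about $n/s$ components. Order $d$ further measurements of $i_1$ give a rough estimate $\hat\mu$. The test $h$ then thresholds the projection on $\hat\mu$, which takes a constant number of measurements. Section~\ref{sec:gauss} works out this family.

\subsection{Details of Trained Thresholding}
\begin{lem}\label{lem:train}
\emph{Training with parameters $(a,b)$.} Let $R=61$ and $\ell(a,b)<\infty$. From $Ra$ draws of $f_0$ and $Rb$ draws of $f_1$ one can build a test of size $R\,\ell(a,b)$ that is good with probability at least $0.99$.
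\end{lem}
\begin{proof}
Take the majority of $R$ independent copies of the rule in Definition~\ref{def:curve}. By Hoeffding's inequality, it errs with probability at most $e^{-R/8}\le1/800$ for each $\theta$. Fixing the training draws gives a test. By Markov's inequality, each of its two error probabilities exceeds $1/4$ with probability at most $1/200$.
\end{proof}

\begin{lem}\label{lem:walk}
\emph{The walk.} If $h$ is good, then $W(h,u,v)$ accepts a null with probability at most $3^{-v}$ and rejects a signal with probability at most $3^{-u}$. Its expected number of steps is at most $2u$ on a null and at most $2v$ on a signal.
\end{lem}
\begin{proof}
Let $X_j$ be the position of the walk. On a null, both $3^{X_j}$ and $X_j+j/2$ are supermartingales. Optional stopping gives the two bounds for a null. The case of a signal is symmetric.
\end{proof}

\subsection{Ability of Trained Thresholding}
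\begin{thm}\label{thm:upper}
\emph{Ability of trained thresholding.} For every family,
\[
\mseq\le C\big(A+B_n(\log 2s)\big),\qquad \mcw\le C\,\ell(0,0)\log 2s .
\]
\end{thm}
\begin{proof}
If $h$ is good, step 4 errs with probability at most $s3^{-u_*}+n3^{-v_*}\le0.02$. It applies $h$ at most $2nu_*+2sv_*\le Cn\log2s$ times in expectation, because $s\log n\le n$. The rule defining $\ell(0,0)$ is a good test that needs no training. Running step 4 alone with this test proves the bound on $\mcw$.

Next suppose $h_0$ is good. The trials of step 2 are then independent and identically distributed. A trial accepts a signal with probability at least $2s/(3n)$, and a null with probability at most $s/(200n)$. Hence $i_1\notin\S$ with probability at most $0.01$, and the expected number of trials is at most $3n/(2s)$. A trial takes at most $2+2(s/n)v_0\le C$ steps in expectation. By Wald's identity, step 2 applies $h_0$ at most $Cn/s$ times in expectation.

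Consider in order the five failures: $i_0\in\S$; $h_0$ is not good; $i_1\notin\S$; $h$ is not good; step 4 errs. Given that no earlier failure has occurred, the first four each have probability at most $0.01$, and the last has probability at most $0.02$. Let $Z$ count the measurements in those steps that begin before any failure. The estimates above give $\E Z\le M$, where
\[
M=C\Big(a_0+\frac ns\,\ell(a_0,0)+a+b+n\,\ell(a,b)\log2s\Big).
\]
Abort the procedure if it is about to exceed $100M$ measurements. Its budget is then at most $100M/n$, and its error probability is at most $0.06+\P(Z>100M)\le0.07$. Optimizing over $a_0,a,b$ completes the proof.
\end{proof}

\section{Lower Bound on Sequential Procedures}
We turn any reliable procedure into two classifiers. The first needs no labeled draws from $f_1$. The second needs labeled draws but very few test draws. Both hide the test draws at random positions of a simulated instance.

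\subsection{Limitation of Any Sequential Procedure}
\begin{thm}\label{thm:lower}
\emph{Limitation of sequential testing.} Suppose a sequential procedure is reliable with budget $m$, and let $T=20nm$. Then
\begin{equation}\label{eq:two}
\ell(T,0)\le150\,sm,\qquad \ell(T,T)\le150\,m .
\end{equation}
Consequently $\mseq\ge(A+B_n(1))/360$ for every family.
\end{thm}
\begin{proof}
Fix $k\in\{1,s\}$. The classifier draws a uniform set $\S$ of size $s$ and a uniform subset $J\subset\S$ of size $k$. Let $U=\S\setminus J$. It runs the procedure and answers each request with an unused draw:
\begin{itemize}
\item a labeled draw from $f_0$ for a component outside $\S$;
\item a labeled draw from $f_1$ for a component in $U$;
\item a test draw for a component in $J$.
\end{itemize}
Before answering a request, it checks two halting rules in order. If the total number of requests exceeds $T$, it outputs $0$. If the number of requests to $J$ exceeds $150km$, it outputs $1$. If the procedure stops by itself, the classifier outputs $1$ exactly when $\hat\S=\S$.

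This uses at most $150km$ test draws and at most $T$ labeled draws of each kind. When $k=s$, it uses no labeled draws from $f_1$. It remains to bound the two error probabilities.

Let $\theta=1$. The simulation is then an initial part of a genuine run with support $\S$. The output is $0$ only if that run errs or makes more than $T$ measurements. This has probability at most $1/10+1/20$.

Let $\theta=0$. The simulated instance has only $s-k$ signals, so we use no guarantee of the procedure. Consider the run with unlimited test draws and only the first halting rule. Every component outside $U$ returns draws from $f_0$. Given $U$, this run is therefore independent of $J$, and $J$ is a uniform $k$-subset of the other $n-s+k$ components. The number $N_J$ of answered requests to $J$ satisfies
\[
\E N_J\le\frac{Tk}{n-s+k}\le30km .
\]
The classifier outputs $1$ only if this run has $N_J>150km$ or outputs $U\cup J$. The probability of this is at most
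\[
\frac15+\binom{n-s+k}{k}^{-1}\le\frac14 .
\]
This proves (\ref{eq:two}). Taking $a=b=T$ in (\ref{eq:A}) and (\ref{eq:B}) gives $A\le170m$ and $B_n(1)\le190m$.
\end{proof}

\subsection{The Two Restricted Classes}
\begin{lem}\label{lem:restricted}
For every family, $\mns\ge B_s(1)/190$ and $\mcw\ge\ell(0,0)/15$.
\end{lem}
\begin{proof}
For a non-sequential procedure, use the preceding construction with $k=1$. Also halt with output $0$ if the number of requests to $U$ exceeds $20sm$. The counts $N_i$ are independent of $U$, so $\E\sum_{i\in U}N_i\le sm$. The new rule adds at most $1/20$ to the error when $\theta=1$, and nothing when $\theta=0$. Thus $\ell(20nm,20sm)\le150m$, which gives $B_s(1)\le190m$.

In a reliable coordinate-wise procedure, both error probabilities of the component test are at most $1/10$. Its expected length on a null is at most $nm/(n-s)\le3m/2$. Stop it with output $1$ if it requests more than $15m$ draws. Both error probabilities are then at most $1/5$, so $\ell(0,0)\le15m$.
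\end{proof}

\section{Ability of Non-Sequential Methods}
A design with $m$ measurements of every component contains $sm$ draws from $f_1$, but they are unlabeled. We show that they can still serve as training data. The decoder trains one test for every possible support and then selects among these tests.

A union bound over all candidate supports and all components would cost a factor $s\log n$. To pay only $\log n$, we let each candidate test misjudge fewer than $s/2$ components during the selection.

\begin{thm}\label{thm:ns}
\emph{Ability of non-sequential testing.} For every family, $\mns\le C\,B_s(\log n)$.
\end{thm}
\begin{proof}
Fix $a,b$ with $\ell(a,b)<\infty$. Let $t=R\,\ell(a,b)$ and $r=\lceil1200\log n\rceil$. From every component take three batches of measurements, of sizes
\[
\Big\lceil\frac{Ra}{n-s}\Big\rceil+\Big\lceil\frac{Rb}{s}\Big\rceil,\qquad rt,\qquad rt .
\]
The budget is at most $C(a/n+b/s+\ell(a,b)\log n)$.

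\emph{First batch.} For each set $V$ of size $s$, train a test $h_V$ as in Lemma~\ref{lem:train}, treating the components in $V$ as signals and the rest as nulls. With probability at least $0.99$, the test $h_\S$ is good. Condition on a first batch for which this holds.

\emph{Second batch.} Split each component's batch into $r$ blocks of size $t$. The \emph{score} of $i$ under $V$ is the fraction of its blocks on which $h_V$ outputs $1$, with independent randomization at every use. Its mean is $p_1(h_V)$ if $i\in\S$ and $p_0(h_V)$ otherwise. Call $i$ \emph{atypical} for $V$ if its score differs from this mean by more than $1/20$.

For fixed $V$, these events are independent over $i$. By Hoeffding's inequality, each has probability at most $2e^{-r/200}\le n^{-5}$. So $V$ has at least $s/2$ atypical components with probability at most
\[
\big(n\cdot n^{-5}\big)^{\lceil s/2\rceil}\le n^{-2s}.
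\]
There are at most $n^s$ sets $V$. Except with probability $n^{-s}+n^{-4}$, every $V$ therefore has fewer than $s/2$ atypical components, and $V=\S$ has none. Assume this holds.

The \emph{gap} of $V$ is its $s$th largest score minus its $(s+1)$st largest score. Choose $\hat V$ with the largest gap. The gap of $\S$ is at least $1/2-1/10=0.4$, so the gap of $\hat V$ is at least $0.4$.

Under $\hat V$, the scores of the typical nulls differ by at most $0.1$, so they all lie on one side of the gap. There are more than $n-3s/2\ge s$ typical nulls, so they lie below it. At least one of the $s$ components above the gap is typical, and it must be a signal. Comparing it with a typical null gives
\begin{equation}\label{eq:sep}
p_1(h_{\hat V})-p_0(h_{\hat V})\ge0.4-0.1=0.3 .
\end{equation}

\emph{Third batch.} Compute fresh scores with $h_{\hat V}$, and output the $s$ components with the largest scores. Except with probability $n^{-4}$, no component is atypical, and then (\ref{eq:sep}) gives $\hat\S=\S$. The total error probability is at most $0.01+n^{-s}+2n^{-4}\le1/10$.
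\end{proof}

Together with Theorem~\ref{thm:lower}, this bounds the gain.

\begin{thm}\label{thm:gain}
\emph{Limit on the gain.} For every family,
\[
\mns\le C\min\{s\log n,\ n/s\}\,\mseq .
\]
If $f_0$ is known, then also $\mcw\le C\,s\log(2s)\,\mseq$.
\end{thm}
\begin{proof}
Take a reliable sequential procedure with budget $m$, and let $T=20nm$. Apply Theorem~\ref{thm:ns} and (\ref{eq:two}). The choice $(a,b)=(T,0)$ gives $\mns\le Cms\log n$. The choice $(a,b)=(T,T)$ gives
\[
\mns\le Cm\,(n/s+\log n)\le2Cm\,n/s .
\]
If $f_0$ is known, then $\ell(0,0)=\ell(T,0)\le150sm$, and Theorem~\ref{thm:upper} gives the last claim.
\end{proof}

If the whole pair is known, $\ell$ is constant and the same argument gives $\mns\le C\mseq\log n$, in line with \cite{MN11}. The assumption on $f_0$ in the last claim cannot be dropped. For two distinct point masses $f,f'$, the family $\{(f,f'),(f',f)\}$ has $\mseq\le1$ and $\mcw=\infty$.

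\section{Limitation of Non-Sequential and Coordinate-Wise Methods}
\subsection{An Extremal Family}
We give each signal a weak mark and a strong mark. The weak mark is a slightly biased bit, which suffices to find one signal within budget. The strong mark is a noisy parity with an unknown key, as in \cite{BKW}. It is invisible until the number of draws from $f_1$ is comparable to the key length. No computational assumption is used.

Set
\[
\lambda=\lceil\log3s\rceil,\qquad K=n\lambda,\qquad \gamma=(2s\lambda)^{-1/2}\le\tfrac12 .
\]
A measurement is a triple $(x,z,q)\in\mathbb F_2^K\times\{0,1\}\times\{0,1\}$, and $f_0$ is uniform. For $w\in\mathbb F_2^K$, define $g_w$ as follows:
\begin{itemize}
\item $x$ is uniform;
\item given $x$, the bit $z$ equals $\langle w,x\rangle$ with probability $3/4$;
\item independently, $q=1$ with probability $(1+\gamma)/2$.
\end{itemize}
Let $\F^\star=\{(f_0,g_w):w\in\mathbb F_2^K\}$. Its null is known, and every likelihood ratio $g_w/f_0$ lies in $[1/4,9/4]$.

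\begin{thm}\label{thm:example}
\emph{The limits are attained.} For $\F^\star$, we have $\mseq\le C\lambda$, while
\[
\mns\ge\frac{\lambda}{25}\min\Big\{s\log n,\frac ns\Big\},\qquad
\mcw\ge\frac{\lambda}{12}\,s\log2s .
\]
With Theorem~\ref{thm:gain}, this proves (\ref{eq:gain1}) and (\ref{eq:gain2}).
\end{thm}
\begin{proof}
\emph{Sequential procedures.} Thresholding the mean of the bits $q$ gives $\ell(0,0)\le C\gamma^{-2}$. Hence $A\le C\lambda$.

Given $32K$ draws from $g_w$, let $\hat w$ maximize the fraction of draws with $z=\langle\hat w,x\rangle$. This fraction has mean $3/4$ for $w$ and $1/2$ for every other key. By Hoeffding's inequality, each key falls on the wrong side of $5/8$ with probability at most $e^{-K}$. So $\P(\hat w\ne w)\le(2/e)^K\le1/8$. Given $w$, the same threshold classifies $96$ test draws with error at most $e^{-3}\le1/8$. Thus $\ell(0,32K)\le96$ and $B_n(\log2s)\le C\lambda$. Theorem~\ref{thm:upper} gives $\mseq\le C\lambda$.

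\emph{Hiding the key.} Let $g$ be the law under which $(x,z)$ is uniform and, independently, $q=1$ with probability $(1+\gamma)/2$. Then
\[
D(g\|f_0)\le\gamma^2,\qquad D(f_0\|g)=-\tfrac12\log(1-\gamma^2)\le\gamma^2 .
\]
For $t\le K/2$, uniform vectors $x_1,\dots,x_t$ are linearly dependent with probability at most $2^{t-K}$. If they are linearly independent and $w$ is uniform, the bits $\langle w,x_j\rangle$ are independent and fair. Therefore, in total variation,
\begin{equation}\label{eq:hide}
\mathrm{TV}\Big(2^{-K}\sum_w g_w^{\otimes t},\ g^{\otimes t}\Big)\le2^{-K/2}\quad(t\le K/2).
\end{equation}
We also use the data processing bound, valid for any event $E$,
\begin{equation}\label{eq:dp}
D(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\end{equation}

\emph{Non-sequential procedures.} Suppose one is reliable with budget $m\le K/(25s)$. It suffices to show $m\ge s\lambda\log n$.

Draw $\S$ and $w$ uniformly and independently. The counts $N_i$ are independent of both. So the total number of measurements of signals exceeds $K/2$ with probability at most $2sm/K\le0.08$. Apply (\ref{eq:hide}) conditionally on $\S$ and the counts. It shows that, if the signals follow $g$ instead, the procedure still succeeds with probability at least $0.9-0.08-2^{-K/2}\ge0.8$.

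In this modified experiment, let $j$ be a uniform element of $\S$. Let $P$ be the joint law of $\S$, $j$, the counts, the data and $\hat\S$. Let $Q$ be the same law with component $j$ following $f_0$. Since $j$ is uniform on $\{1,\dots,n\}$ and independent of the counts,
\[
D(P\|Q)\le\E[N_j]\,D(g\|f_0)\le m\gamma^2 .
\]
Under $Q$, given $\S\setminus\{j\}$, the output is independent of $j$. So $Q(\hat\S=\S)\le1/(n-s+1)$, and (\ref{eq:dp}) gives
\[
m\gamma^2\ge0.8\log(n-s+1)-\log2\ge\tfrac12\log n .
\]
This is the required bound $m\ge s\lambda\log n$.

\emph{Coordinate-wise procedures.} Suppose one is reliable with budget $m$. Since $K\ge\lambda s\log2s$, we may assume $m\le K/12$. Let $t=\lfloor6m\rfloor\le K/2$, and let $E$ be the event that the component test rejects within $t$ draws.

Under $f_0$, the test has expected length at most $3m/2$. So $E$ has probability at least $1-1/4-1/10=0.65$.

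Under $g_w$, let $\beta$ be the probability of rejection. The $s$ signals are tested independently, so $(1-\beta)^s\ge0.9$, which gives $\beta\le1/(9s)$. By (\ref{eq:hide}), the probability of $E$ under $g$ is at most $1/(9s)+2^{-K/2}\le1/(8s)$.

Applying (\ref{eq:dp}) to the first $t$ draws and the randomization of the test gives
\[
6m\gamma^2\ge0.65\log8s-\log2\ge0.65\log2s .
\]
Hence $m\ge s\lambda\log(2s)/5$.
\end{proof}

\subsection{A Gaussian Family}\label{sec:gauss}
Smaller polynomial gains occur in familiar families. We include the following case to illustrate Table~\ref{tab}. Related rates appear in \cite{Thuot,KPS25,KPS26,GP}.

\begin{lem}
Let $f_0=\mathcal N(0,I_d)$, and let $f_1$ range over $\mathcal N(\mu,I_d)$ with $\|\mu\|=1$. Then $\ell(a,b)\asymp1+d/(b+\sqrt d)$.
\end{lem}
\begin{proof}
Let $\bar X$ be the mean of the $b$ labeled draws from $f_1$, and $\bar Y$ the mean of the $\ell$ test draws. The statistic $\ell\|\bar Y\|^2$ has mean $d+\theta\ell$ and variance at most $2d+4\ell$. The statistic $\langle\bar X,\bar Y\rangle$ has mean $\theta$ and variance at most $1/b+1/\ell+d/(b\ell)$. Chebyshev's inequality gives the upper bound, using the first statistic when $b\le C\sqrt d$ and the second otherwise.

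For the lower bound, draw $\mu$ uniformly from $\{\pm d^{-1/2}\}^d$. Given the labeled draws, its coordinates are independent, with means $\tau_k/\sqrt d$. The mutual information between $\mu_k$ and these draws is at most $b/(2d)$, so Pinsker's inequality gives $\E\tau_k^2\le b/d$. Let $\mu,\mu'$ be conditionally independent posterior draws. The $\chi^2$ divergence of the law of all the data under $\theta=1$ from its law under $\theta=0$ satisfies
\begin{align*}
1+\chi^2&=\E e^{\ell\langle\mu,\mu'\rangle}
=\big(\cosh\tfrac\ell d+\E\tau_1^2\,\sinh\tfrac\ell d\big)^d\\
&\le\exp\Big(\frac{\ell^2}{2d}+\frac{\ell b}{d}\Big).
\end{align*}
Classification requires total variation at least $1/2$, hence $\chi^2\ge1$. Thus $\ell\ge cd/(b+\sqrt d)$.
\end{proof}

It follows that $A\asymp\sqrt d/s$ and $B_k(1)\asymp1+\sqrt{d/k}$. For $d=n$ and $s=\lfloor\sqrt n\rfloor$, Table~\ref{tab} gives
\[
\mseq\le C\log n,\qquad \mns\ge c\,n^{1/4},\qquad \mcw\ge c\sqrt n .
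\]

\section{Conclusion}
When the signals share a distribution that is only partly known, the gain of sequential measurement need not be logarithmic. For known $s\le n/\log n$ and error probability $1/10$, its largest value over all families is of order $\min\{s\log n,n/s\}$. With a known null, the largest cost of testing components separately is of order $s\log2s$. Both orders are attained by a family on which a sequential procedure needs only $O(\log2s)$ measurements per dimension. For an individual family, the bounds of Table~\ref{tab} still differ by up to one logarithmic factor.

\end{document}
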